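\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\imp}{\operatorname{imp}}

\title{Error-Correcting Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tournaments that recover the full order of $k$ players when an adversary may reverse results, provided that each player takes part in at most $e\ge2$ reversed games. Tournaments are deterministic and adaptive, nobody plays twice in a round, and computation between rounds is unrestricted. We show that
\[
O\Big(e\Big(\frac{\log k}{\log e}+\log\log k\Big)\Big)
\text{ rounds suffice, and }\
\Omega\Big(e\Big(\frac{\log k}{\log e}+\frac{\log\log k}{\log\log\log k}\Big)\Big)
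\]
are needed even to find the median. The bounds match for $e\le k^{1/\log\log k}$ and otherwise differ by a factor $O(\log\log\log k)$.

The best player can be found when everyone's game is corrupted in a constant fraction of the rounds. Our bounds rule this out for ranking, however many rounds are allowed. The largest tolerable fraction is $(\log\log k)^{-1+o(1)}$, whereas repeating each comparison of a sorting network tolerates only $\Theta(1/\log k)$.
\end{abstract}

\section{Introduction}

We study the problem of ranking $k$ players by pairwise games when some results are false. Games are played in rounds, with each player in at most one game per round. An adversary who knows the rules decides every result, subject to one restriction: each player takes part in at most $e$ games that are won by the weaker side. Let $R(k,e)$ be the least number of rounds in which a deterministic adaptive tournament can always recover the true order.

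If only the best player is wanted, robustness is almost free. The error-correcting tournaments of Beygelzimer, Langford and Ravikumar~\cite{BLR}, which build on~\cite{DDPP}, find that player in $O(\log k+e)$ rounds. For $e\ge\log k$, a constant fraction of the rounds may therefore be corrupted for every player.

For the whole order, the standard approach is to take a sorting network of depth $O(\log k)$~\cite{AKS} and play each comparison $2e+1$ times. This gives $R(k,e)=O(e\log k)$, while the elementary lower bound is $\Omega(\log k+e)$. We know of no earlier improvement on either bound. The gap between them leaves three questions.
\begin{enumerate}
\item Can $O(\log k)$ rounds rank all the players when $e$ is proportional to $\log k$?
\item If not, can a constant fraction of corruption be tolerated by allowing more rounds?
\item Is there anything better than making each comparison reliable by repetition?
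\end{enumerate}
The answers are no, no and yes.

\begin{theorem}[Main Theorem]\label{thm:main}
There are constants $c,C>0$ such that for all $k\ge16$ and $e\ge2$,
\[
c\,e\Big(\frac{\log k}{\log e}+\frac{\log\log k}{\log\log\log k}\Big)
\ \le\ R(k,e)\ \le\
C\,e\Big(\frac{\log k}{\log e}+\log\log k\Big).
\]
The lower bound also holds for deterministic tournaments that only find the median.
\end{theorem}

Thus $R(k,e)=\Theta(e\log k/\log e)$ for $2\le e\le k^{1/\log\log k}$. At $e=\Theta(\log k)$, the regime emphasized in~\cite{BLR}, ranking takes $\Theta(\log^2k/\log\log k)$ rounds. A ranking tournament with $O(\log k)$ rounds tolerates only $O(1)$ false results per player. The best tolerable fraction, $\sup_{e\ge2}e/R(k,e)$, is $(\log\log k)^{-1+o(1)}$.

The upper bound rests on separating two tasks. In the first, many unreliable games reduce the number of coarse rankings that remain possible, without revealing which one is true. In the second, one reliable comparison per player selects among them. For the first task we run quicksort for all choices of pivots at once, so that the adversary has no pivot to attack. Together the two tasks yield $\Omega(\log\min\{k,e\})$ bits about a typical player's rank in $O(e)$ rounds, where repetition yields $O(1)$ bits.

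Earlier work on unreliable sorting restricts the errors in other ways. One line bounds their \emph{total} number~\cite{YY,LRG}. In that setting Piotr\'ow~\cite{Pio} gives networks of depth $O(\log k+e)$ against $e$ comparators that fail to act. Our adversary may actively reverse about $ke/2$ results. A second line assumes independent random errors~\cite{FRPU,BMW}, under which Leighton, Ma and Plaxton~\cite{LMP} sort in $O(\log k)$ parallel steps. A third permits errors only between items of similar value; see~\cite{Tre} for bounds in rounds. Robust knockout tournaments for selecting a single winner are studied further in~\cite{EMZ}.

Several of our tools are borrowed. Random pivots on an inconsistent set of results were analyzed by Ailon, Charikar and Newman~\cite{ACN}. Selecting from a small family by a small sample is Occam's razor~\cite{BEHW}. Our splitting step adapts the expander-based separators of~\cite{AKS,Pat,Chv}, and its iteration is in the spirit of the butterfly tournament of~\cite{LP}. One half of the lower bound adapts Valiant's independent set adversary~\cite{Val75}. The other half uses the averaging over edge lengths known from depth reduction in acyclic graphs~\cite{EGS,Val77}.

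The results have limits. We count only rounds: the tournament uses exhaustive search between rounds, and its constants are large. For $e>k^{1/\log\log k}$, a gap of up to $O(\log\log\log k)$ remains. We do not address randomized tournaments that may err.

\paragraph{Paper overview}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:repeat} records the cost of repetition. Section~\ref{sec:alg} describes the hidden pivot algorithm. Section~\ref{sec:analysis} uses it to rank a small group approximately in $O(e)$ rounds. Section~\ref{sec:ecr} extends this to any number of players and proves the upper bound. Section~\ref{sec:lower} proves the lower bound.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base 2, and $e$ always denotes the adversary's integer budget. Ranks increase with strength, and the median has rank $\lceil k/2\rceil$. A game is \emph{wrong} if the weaker player wins. A wrong game counts against the budget of both players.

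A \emph{match} consists of $2e+1$ games between the same two players, so the stronger one wins the majority. Any collection of games in which each player appears at most $d$ times can be scheduled greedily in $2d$ rounds. We may add dummy players who are weaker or stronger than all real players, and simulate their games.

Let $V$ be a set of $n$ players, with ranks taken within $V$.
\begin{itemize}
\item An \emph{upper set} consists of the $h$ strongest players, for some $h$. A \emph{lower set} is the complement of an upper set.
\item A \emph{$\Delta$-list} is an ordering of $V$ in which each player's position is within $\Delta$ of its rank. If every rank is known to lie in an interval of at most $\Delta$ integers, then sorting by left endpoints gives a $\Delta$-list, since it correctly orders any two players whose ranks differ by at least $\Delta$.
\item If $q$ divides $n$, the \emph{true cell} of the player of rank $i$ is $\lceil iq/n\rceil$. A \emph{$q$-partition} divides $V$ into cells $C_1,\dots,C_q$ of equal size. A member of $C_j$ is \emph{misplaced} if its true cell is not $j$.
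\item A \emph{$\xi$-cover} is a family of at most $\exp(\xi n)$ subsets of $V$ such that every upper set differs from one of them in at most $\xi n$ players.
\end{itemize}

We use two known results. There are sorting networks on $n$ inputs of depth $O(\log n)$~\cite{AKS}. An item can be located in a sorted chain of $q$ items with $O(\log q+e)$ adaptive comparisons if at most $e$ answers are false~\cite{RMKWS}.

We also use the Chernoff bounds $\Pr[X\le\mu/2]\le\exp(-\mu/8)$ and $\Pr[X\ge u]\le(3\mu/u)^u$ for $u\ge\mu$. They hold for binomial and hypergeometric $X$ with mean $\mu$~\cite{Hoe}.

\section{The Cost of Repeated Matches}\label{sec:repeat}

Call a tournament \emph{match-based} if it is a sequence of stages of $2e+1$ rounds, each consisting of disjoint matches.

\begin{theorem}\label{thm:repeat}
The best match-based ranking tournament takes $\Theta(e\log k)$ rounds.
\end{theorem}
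\begin{proof}
A sorting network of depth $O(\log k)$ gives the upper bound. For the lower bound, suppose that no game is wrong. A stage then has at most $2^{k/2}$ outcomes, and $k!$ orders must be distinguished.
\end{proof}

A faster tournament must therefore make use of comparisons that the adversary can afford to reverse.

\section{The Hidden Pivot Algorithm}\label{sec:alg}

In this section and the next, $m$ is a power of two exceeding a sufficiently large absolute constant, and $e\ge m^2$. The algorithm acts on a group $G$ of $m$ players.

Quicksort with a known pivot is easy to attack: reversing the pivot's games costs each other player very little. Suppose instead that each part played a round robin and its pivot were drawn afterwards. A player would then be sent to the wrong side with probability proportional to its own share of wrong games.

Algorithm~\ref{alg:pivot} obtains this effect deterministically. It maintains the \emph{distribution} of a random partition $\mathcal P_s$ of $G$, and schedules the average of the round robins that these partitions call for. No partition is ever sampled. We write $V_s(x)$ for the part of $\mathcal P_s$ containing $x$.

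\begin{algorithm}[ht]
\caption{Hidden pivot (group $G$ of $m$ players, budget $e$)}\label{alg:pivot}
\begin{algorithmic}[1]
\STATE Let $S=\lfloor(\log m)/6\rfloor$ and $\mathcal P_0=\{G\}$.
\FOR{$s=0,\dots,S-1$}
\STATE For $x\ne y$, let $P_s(x,y)=\E\big[\I(y\in V_s(x))/|V_s(x)|\big]$. This is symmetric in $x$ and $y$.
\STATE Each pair $x,y$ plays the least odd number of games that is at least $2^{12}eP_s(x,y)/S$. Write $x\to_s y$ if $x$ wins the majority.
\STATE Call a member $p$ of a part $V$ \emph{balanced} if, under $\to_s$, it beats at least $|V|/8$ members of $V$ and loses to at least $|V|/8$.
\STATE Define $\mathcal P_{s+1}$ from $\mathcal P_s$ by choosing a uniformly random balanced pivot $p$ in each part $V$, and splitting $V$ into $V^+=\{x\in V:x\to_s p\}$ and $V^-=V\setminus V^+$.
\ENDFOR
\RETURN the weights $w(x,y)=\frac1S\sum_{s<S}P_s(x,y)\,\I(x\to_s y)$, with $w(x,x)=0$.
\end{algorithmic}
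\end{algorithm}

Balanced pivots exist whatever the results are. Suppose that $u$ members of a part of size $v$ each beat fewer than $v/8$ members. Counting the results among these $u$ players gives $(u-1)/2<v/8$, so $u<v/4+1$. The same holds for losses. Hence at least $v/2-2\ge v/3$ members are balanced when $v\ge12$.

Both new parts have size between $v/8$ and $7v/8$. By induction, every part has size at least $m/8^S\ge\sqrt m$, and every part of $\mathcal P_S$ has size at most $(7/8)^Sm$.

\section{Hidden Pivot Analysis}\label{sec:analysis}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:small}
If $m$ is a sufficiently large power of two and $e\ge m^2$, then $O(e)$ rounds produce an $m^{0.999}$-list of $m$ players.
\end{theorem}

\subsection{Number of Rounds}

We have $\sum_yP_s(x,y)\le1$ and $P_s(x,y)\le m^{-1/2}$. Each player therefore has at most $2^{12}e/S+2m$ games in each iteration, and Algorithm~\ref{alg:pivot} takes at most $2^{13}e+4mS=O(e)$ rounds. The same inequalities give
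\begin{equation}\label{eq:spread}
\sum_yw(x,y)\le1,\qquad w(x,y)\le m^{-1/2}.
\end{equation}

\subsection{Few Rankings Remain}

Let $\delta=2^{-9}$. A false majority between $x$ and $y$ in iteration $s$ requires at least $2^{11}eP_s(x,y)/S$ wrong games. The budget of $x$ thus implies
\begin{equation}\label{eq:wrong}
\sum_{y\text{ stronger than }x}w(x,y)\ +\sum_{y\text{ weaker than }x}w(y,x)\ \le\ 2^{-11}=\delta/4 .
\end{equation}
For $H\subseteq G$, define
\[
a_H(x)=\sum_{y\in H}w(x,y),\qquad b_H(x)=\sum_{y\notin H}w(y,x).
\]
If both are small, then $x$ looks like a player on the boundary of $H$: it rarely beats a member and rarely loses to a non-member. The key lemma says that few players can look like this, regardless of how the games are decided.

\begin{lemma}\label{lem:boundary}
For every $H\subseteq G$, at most $m^{0.99}$ players satisfy $a_H(x)+b_H(x)\le\delta$.
\end{lemma}
\begin{proof}
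Fix all the results. Each choice of pivots gives a binary tree of parts, of depth $S$. At a part $V$ with pivot $p$, call the child $V^+$ \emph{deviant} if $p\in H$, and call $V^-$ deviant otherwise.

Exactly one child of each part is deviant. So the number of leaves whose path has at most $S/64$ deviant steps is $\sum_{i\le S/64}\binom Si\le2^{0.12S}$. Each leaf has at most $(7/8)^Sm\le2^{-0.19S}m$ players. For every choice of pivots, then, at most $2^{-0.07S}m$ players take at most $S/64$ deviant steps.

Now fix $x$ and choose the pivots at random. Step $s$ of $x$ can be deviant only in three cases: $x$ is the pivot; the pivot $p$ is in $H$ and $x\to_sp$; or $p\notin H$ and $p\to_sx$. Given $\mathcal P_s$, each member of $V_s(x)$ is the pivot with probability at most $3/|V_s(x)|$. The expected number of deviant steps of $x$ is therefore at most
\[
3S\big(m^{-1/2}+a_H(x)+b_H(x)\big).
\]
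If $a_H(x)+b_H(x)\le\delta$, this is at most $S/128$ for large $m$. By Markov's inequality, such an $x$ takes at most $S/64$ deviant steps with probability at least $1/2$. Averaging over the pivots shows that there are at most $2\cdot2^{-0.07S}m\le m^{0.99}$ such players.
\end{proof}

Any other player's membership in an upper set can be read from its own results, given a small sample of that set.

\begin{lemma}\label{lem:cover}
If $m$ divides $n$, then $O(e)$ rounds produce a $2m^{-0.01}$-cover of any $n$ players.
\end{lemma}
\begin{proof}
First take $n=m$, and run Algorithm~\ref{alg:pivot}. Let $t=\lceil m^{0.6}\rceil$. For each sequence $Y$ of at most $t$ players, with repetitions allowed, put
\[
H_Y=\Big\{x:\ \frac mt\sum_{y\in Y}w(x,y)>\frac\delta2\Big\}.
\]
These sets are determined by the results, and there are at most $(m+1)^t\le\exp(m^{0.7})$ of them.

Let $H$ be an upper set. By~\eqref{eq:wrong}, $a_H(x)\le\delta/4$ for $x\notin H$, and $b_H(x)\le\delta/4$ for $x\in H$. By Lemma~\ref{lem:boundary}, all but $m^{0.99}$ members of $H$ therefore have $a_H(x)>3\delta/4$.

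Draw $t$ players independently and uniformly, and let $Y$ be those that lie in $H$. By~\eqref{eq:spread}, the quantity $\frac mt\sum_{y\in Y}w(x,y)$ is an average of $t$ independent variables in $[0,\sqrt m]$ with mean $a_H(x)\le1$. Its variance is at most $\sqrt m/t$. It therefore differs from $a_H(x)$ by more than $\delta/4$ with probability at most $16\sqrt m/(\delta^2t)\le m^{-0.01}$. For some $Y$ this happens to at most $m^{0.99}$ players, and then $|H\triangle H_Y|\le2m^{0.99}$.

For general $n$, divide the players arbitrarily into groups of size $m$ and treat the groups in parallel. An upper set meets each group in an upper set of that group. The unions formed by taking one set $H_Y$ from each group are the required cover.
\end{proof}

\subsection{Selecting a Ranking}

The next two lemmas do not involve $m$, and hold for every $e$.

\begin{lemma}\label{lem:occam}
Suppose that a $\xi$-cover of $n$ players is known, where $0<\xi\le1$, and let $q$ divide $n$. Then $2e+1$ rounds produce a $q$-partition with at most $54q\sqrt\xi\,n$ misplaced players.
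\end{lemma}
\begin{proof}
Let $\mathcal H$ be the cover, and put $\theta=12\sqrt\xi$. We claim that the players can be paired so that, whenever $A,B\in\mathcal H$ and both $A\setminus B$ and $B\setminus A$ have at least $\theta n$ members, more than $2\xi n$ pairs join these two sets.

Pair the players uniformly at random, with a bye if $n$ is odd. Reveal the partners of $\lceil\theta n/4\rceil$ members of $A\setminus B$ in turn, always choosing one whose partner is still unknown. Before each step, fewer than $\theta n/2$ players have been used. The next partner thus lies in $B\setminus A$ with conditional probability at least $\theta/2$. So the number of joining pairs dominates a binomial variable of mean at least $\theta^2n/8=18\xi n$. It is at most $2\xi n$ with probability at most $\exp(-18\xi n/8)<|\mathcal H|^{-2}$. A union bound proves the claim.

Choose such a pairing, and let each pair play a match. An \emph{upset} for a set is a match in which a non-member beats a member. For $1\le j<q$, let $H_j$ be the upper set of size $jn/q$. Choose any $B_j\in\mathcal H$ that has at most $\xi n$ upsets and whose size is within $\xi n$ of $jn/q$. A choice exists, because a set $A\in\mathcal H$ with $|A\triangle H_j|\le\xi n$ qualifies: each of its upsets involves a different member of $A\triangle H_j$.

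Every pair joining $A\setminus B_j$ to $B_j\setminus A$ is an upset for $A$ or for $B_j$. By the claim, one of these two differences has fewer than $\theta n$ members. Their sizes differ by at most $2\xi n$, so
\[
|B_j\triangle H_j|\le2\theta n+3\xi n\le27\sqrt\xi\,n .
\]
Put $x$ in cell $1+|\{j:x\in B_j\}|$. This misplaces at most $27q\sqrt\xi\,n$ players. The total surplus of the overfull cells is at most the same number, and moving the surplus to the underfull cells gives the partition.
\end{proof}

\begin{lemma}\label{lem:insert}
Suppose that all but at most $n/(2q)$ of the $n$ players in a $q$-partition have been \emph{approved}, and that each approved player's cell is within one of its true cell. Then $O(e+\log q)$ rounds produce a $(6n/q)$-list.
\end{lemma}
\begin{proof}
Every cell has at least $n/(2q)$ approved members. We can therefore give each unapproved player a private chain, consisting of one approved player from each of $C_3,C_6,C_9,\dots$. Every chain is increasing in the true order. Each unapproved player searches its chain by the method of~\cite{RMKWS}, and receives at most $e$ false answers. The searches involve disjoint sets of players, so they run in parallel. Afterwards every player is confined to at most six consecutive true cells.
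\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Let $q$ be the largest power of two not exceeding $m^{0.002}$, and let $\ell=m/q$. Lemmas~\ref{lem:cover} and~\ref{lem:occam} give a $q$-partition with at most $80q\,m^{0.995}\le\ell/10$ misplaced players.

Let every two players in adjacent cells play $\lceil10e/\ell\rceil$ games. Each player has $g$ games against each adjacent cell, where $10e\le g\le11e$. At most $g/10+e\le g/5$ of these are wrong or have a misplaced opponent. Approve $x\in C_j$ if it wins a majority against $C_{j-1}$ and loses a majority against $C_{j+1}$, ignoring a cell that does not exist.

Every player that is not misplaced is approved. An approved member of $C_j$ with $j>1$ has won a correct game against a player whose true cell is $j-1$. Its own true cell is therefore at least $j-1$, and symmetrically at most $j+1$. Lemma~\ref{lem:insert} now applies, and $6m/q\le12m^{0.998}\le m^{0.999}$.
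\end{proof}

\section{Error-Correcting Rankings}\label{sec:ecr}

When there are many more than $e$ players, round robins are too slow. This section extends Theorem~\ref{thm:small} to that case.

\begin{theorem}\label{thm:approx}
For every $e\ge2$ and every power of two $n$ exceeding an absolute constant, $O(e(1+\log n/\log e))$ rounds produce an $n^{0.999}$-list of $n$ players.
\end{theorem}

We first explain how this gives the full tournament.

\subsection{Algorithm Description}\label{sec:iterate}

The tournament maintains a $\Delta$-list of all the players, starting from an arbitrary list with $\Delta=k$.

To improve the list, let $n$ be the power of two in $[8\Delta,16\Delta)$. Pad both ends with dummies. Cut the list into blocks of $n$ consecutive positions in two ways, offset by $n/2$. Apply Theorem~\ref{thm:approx} in parallel to the blocks of the first cut, and then to those of the second.

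Every real player $x$ lies in the middle half of some block. Anyone listed outside that block is more than $2\Delta$ positions from $x$, and so is on the correct side of $x$. Hence the rank of $x$ in its block determines its overall rank. Every rank is now confined to an interval of at most $2n^{0.999}+1$ integers. This gives a $\Delta^{0.9995}$-list, provided that $\Delta$ exceeds an absolute constant $\Delta_0$.

Once $\Delta\le\Delta_0$, all pairs within $2\Delta_0$ positions play matches, which determines the order in $O(e)$ rounds.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
An improvement takes $O(e(1+\log\Delta/\log e))$ rounds. There are $O(\log\log k)$ improvements, and the values of $\log\Delta$ decrease geometrically from $\log k$.
\end{proof}

\subsection{Splitting a Large Set}

The proof of Theorem~\ref{thm:approx} uses a splitting step whose error shrinks as a set becomes purer. For an upper set $H$, define the \emph{impurity} of a set $V$ by
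\[
\imp_H(V)=\min\{|V\cap H|,\,|V\setminus H|\}.
\]
Impurity cannot increase on passing to a subset.

\begin{lemma}\label{lem:split}
Let $m$ be a sufficiently large power of two with $e\ge m^2$, and put $\eta=m^{-1/2000}$ and $\epsilon=20\eta$. Let $n$ and $q$ be powers of two with $2\le q\le1/\epsilon$ and $n/q\ge m$. In $O(e)$ rounds, any set $V$ of $n$ players can be split into equal parts $V_1,\dots,V_q$ with the following properties.
\begin{enumerate}
\item[(a)] If $U$ is an upper or lower set of $V$ and $|U|\le\eta^5n$, then $|U\setminus V_1|\le\epsilon|U|$.
\item[(b)] For every upper set $H$, all but at most two parts satisfy $\imp_H(V_i)\le\epsilon\imp_H(V)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first find two partitions of $V$ into groups of size $m$ such that, for every $1\le t\le n/m$, any $t$ groups of the first and any $t$ groups of the second have fewer than
\begin{equation}\label{eq:sparse}
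u=9t\big(1+m\sqrt{tm/n}\,\big)
\end{equation}
players in common. Choose the second partition at random, and write $z=tm/n$. For fixed choices of groups, the number in common is hypergeometric with mean $tmz$. It reaches $u$ with probability at most $(\sqrt z/3)^{9t}$. There are at most $(3/z)^{2t}$ choices, so the total failure probability is at most $\sum_{t\ge1}3^{-7t}<1$.

Apply Theorem~\ref{thm:small} to all groups of both partitions, obtaining an $\eta m$-list of each. Mark the first and last $\lfloor2\eta m\rfloor$ players of every list. At most $8\eta n\le n/q$ players are marked. Let $V_1$ be any set of $n/q$ players containing them all.

For (a), call a group \emph{heavy} if it contains more than $\eta m$ members of $U$. In any other group, all members of $U$ are marked. Thus an unmarked member of $U$ lies in a heavy group of each partition. Each partition has at most $|U|/(\eta m)$ heavy groups, so~\eqref{eq:sparse} gives
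\[
|U\setminus V_1|\le\frac{9|U|}{\eta m}\Big(1+m\sqrt{\frac{|U|}{\eta n}}\,\Big)
\le9|U|\Big(\frac1{\eta m}+\eta\Big)\le\epsilon|U| .
\]

The size of $V\setminus V_1$ is a multiple of $m$. Lemmas~\ref{lem:cover} and~\ref{lem:occam} give a $(q-1)$-partition $V_2,\dots,V_q$ of this set with at most $80q\eta^{10}n\le\eta^6n$ misplaced players.

For (b), suppose first that $\imp_H(V)\le\eta^5n$. Applying (a) to the smaller of $V\cap H$ and $V\setminus H$ shows that only $V_1$ can be an exception. Suppose instead that $\imp_H(V)>\eta^5n$. At most one true cell of $V\setminus V_1$ meets both $H$ and its complement. The part corresponding to any other true cell has impurity at most $\eta^6n\le\epsilon\imp_H(V)$.
\end{proof}

\subsection{Error-Correcting Ranking Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
For $n\le\sqrt e$ use Theorem~\ref{thm:small}, and for bounded $e$ use Theorem~\ref{thm:repeat}. We may therefore assume that $e$ is large and $n>\sqrt e$.

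Let $m$ be the largest power of two not exceeding $e^{1/4}$, and define $\eta$ and $\epsilon$ as in Lemma~\ref{lem:split}. Let $q$ be the largest power of two with $q^{100}\le1/\epsilon$. Then
\[
m\le\sqrt n,\qquad 3^{20}\le q\le n^{0.01},\qquad\log q=\Theta(\log e).
\]
Applying Lemma~\ref{lem:split} recursively to a set, in parallel on all current parts, builds a $q$-ary \emph{splitting tree} at a cost of $O(e)$ rounds per level. All trees below have leaves of size at least $\sqrt n\ge m$, as the lemma requires. The tournament has three phases.

\medskip\noindent\emph{Phase 1: place most players.}
Build a splitting tree on all $n$ players, of the largest depth $s$ with $q^s\le\sqrt n$. Its leaves have size at most $q\sqrt n\le n^{0.51}$.

Fix an upper set $H$. By Lemma~\ref{lem:split}(b), the children of any node $V$ satisfy
\[
\sum_i\imp_H(V_i)^{1/4}\le(2+q\epsilon^{1/4})\imp_H(V)^{1/4}\le3\imp_H(V)^{1/4}.
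\]
Impurities are integers, so at most $3^sn^{1/4}\le n^{0.275}$ leaves have nonzero impurity. Therefore $H$ differs from a union of leaves in at most $n^{0.8}$ players. There are at most $2^{\sqrt n}$ unions of leaves, so they form an $n^{-0.2}$-cover.

Let $Q$ be the largest power of two not exceeding $n^{0.01}$. Lemma~\ref{lem:occam} gives a $Q$-partition with at most $54Qn^{0.9}\le n^{0.92}$ misplaced players.

\medskip\noindent\emph{Phase 2: approve most players.}
Build a splitting tree on each cell, of the largest depth $d$ with $q^d\le n^{0.05}$. Then $q^d\ge n^{0.04}$, and every node has at least $n^{0.94}$ players. Call a step down the tree \emph{clean} if it goes to a child other than the first. Approve the members of every leaf whose path has at least $d/4$ clean steps.

The players that are too strong for their cell form an upper set in every node. There are at most $n^{0.92}\le\eta^5n^{0.94}$ of them, so Lemma~\ref{lem:split}(a) applies at every node. Each clean step multiplies their number by at most $\epsilon$, and no step increases it. An approved leaf therefore contains at most
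\[
n^{0.92}\epsilon^{d/4}\le n^{0.92}q^{-25d}\le n^{-0.08}<1
\]
such players. The same holds for players that are too weak. Hence no approved player is misplaced.

The path to an unapproved leaf goes to the first child more than $3d/4$ times. The fraction of such leaves is at most $2^dq^{-3d/4}\le q^{-0.7d}\le n^{-0.028}$. Since the leaves have equal size, at most $n^{0.972}\le n/(2Q)$ players are unapproved.

\medskip\noindent\emph{Phase 3: insert the rest.}
Lemma~\ref{lem:insert} produces a $(6n/Q)$-list, and $6n/Q\le n^{0.999}$.

The three phases take $O(e(s+d+1)+\log n)=O(e\log n/\log e)$ rounds.
\end{proof}

\section{Lower Bound}\label{sec:lower}

Both lower bounds use the same kind of adversary. It spends the budgets of players that it is about to give up, and protects a shrinking set of candidates for the median.

The adversary maintains an odd number of \emph{live} players. Every other player has a fixed rank, above or below all the live ones, and the median of the live players is the overall median. Initially everyone is live, except that one player is fixed as the strongest if $k$ is even.

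Play is divided into \emph{epochs} of $r$ rounds. During an epoch, games between live players follow an arbitrary provisional order, and all other games are correct. At the end of the epoch, the adversary selects an odd number of \emph{survivors} to remain live. It sends half of the other live players above the survivors and half below, and fixes their ranks arbitrarily within these two sets.

The \emph{cost} of an epoch to a survivor is the number of its games in that epoch against other survivors, or against players sent to the side that contradicts the result. The cost bounds the survivor's wrong games in the epoch, however the survivors are eventually ordered. A player that leaves the live set has at most $r$ wrong games in that epoch, and none afterwards.

Suppose that the adversary completes $T$ epochs with at least three players still live, and that each player's total cost is at most $e-r$. Then every order of the live players respects all the budgets. The median is thus not determined after $Tr$ rounds.

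\begin{theorem}\label{thm:lb1}
For $k\ge3$ and $e\ge2$, every deterministic tournament that finds the median takes $\Omega(e(1+\log k/\log e))$ rounds.
\end{theorem}
\begin{proof}
After $e$ rounds every order is still possible, which gives the first term.

For the second, take $r=e$. The games of an epoch form a graph of maximum degree at most $e$ on the $n$ live players. At most $e^2+1$ vertices lie within distance two of any vertex. Let $n'$ be the largest odd integer not exceeding $n/(e^2+1)$, and greedily choose $n'$ survivors at mutual distance at least three.

No two survivors have met, and no live player has met two survivors. Send each live opponent of a survivor to the side that agrees with their games. There are at most $en'\le(n-n')/2$ such opponents, so the remaining players can be used to balance the two sides. Every survivor has cost zero.

As long as $n\ge3e^4$, we have $n'\ge n/(3(e^2+1))\ge n/e^4\ge3$. The adversary therefore completes $\log k/(4\log e)-O(1)$ epochs.
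\end{proof}

This argument gives only $\Omega(e)$ when $e\ge k$, since all pairs can then meet in one epoch. The next bound does not weaken as $e$ grows.

\begin{theorem}\label{thm:lb2}
For $k\ge16$ and $e\ge2$, every deterministic tournament that finds the median takes $\Omega(e\log\log k/\log\log\log k)$ rounds.
\end{theorem}

The proof allows the survivors a small cost, using a range of distances in the provisional order that the tournament has neglected.

\begin{lemma}\label{lem:scale}
Let $J\ge2$ be an integer and let $\lambda\ge9$ be odd. An epoch with $n\ge\lambda^{3J}$ live players can be ended with $\lambda$ survivors, each of cost at most $4r/J$.
\end{lemma}
\begin{proof}
Identify the live players with their provisional positions $1,\dots,n$. The \emph{length} of a game between live players is the distance between their positions. Let $Z$ be an interval of $(8\lambda)^J$ positions containing the middle position. Then $|Z|\le\lambda^{2J}\le n/(4J)$.

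The $J$ ranges $[g/2,4\lambda g)$, for $g=1,8\lambda,\dots,(8\lambda)^{J-1}$, are disjoint. For some $g$, the members of $Z$ therefore play on average at most $r/J$ games with length in the corresponding range. Call games of these lengths \emph{critical}. Since $2\lambda g$ divides $|Z|$, the interval $Z$ splits into arithmetic progressions with $2\lambda$ terms and difference $g$. One of them, $A$, also averages at most $r/J$ critical games per member.

At least $n/4$ live players lie on each side of $Z$. On each side, put into a \emph{reserve} the $|Z|$ players with the fewest games against $A$. The reserve accounts for at most a fraction $4|Z|/n\le1/J$ of the games played by members of $A$. On average, then, a member of $A$ has at most $2r/J$ games that are critical or against the reserve. At least $\lambda$ members have at most $4r/J$ such games. Choose $\lambda$ of them as the survivors.

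For each live player $y$ outside $A$ and the reserve, find a nearest member of $A$. Send $y$ above the survivors if it is provisionally above that member, and below them otherwise. The number of players sent in either direction is at most
\[
\Big(\frac{n-1}2-|Z|\Big)+(|Z|-2\lambda)<\frac{n-\lambda}2 .
\]
The reserve and the other members of $A$ can therefore be used to balance the two sides.

Consider a non-critical game between a survivor $x$ and a live player $y$ outside the reserve. If its length is less than $g/2$, then $y\notin A$, and $x$ is the member of $A$ nearest to $y$. If its length is at least $4\lambda g$, then $y$ lies strictly on one side of all of $A$. In both cases, $y$ was sent to the side that agrees with the result. Such games cost nothing, which proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
Take $r=\lfloor e/2\rfloor\ge e/3$. Suppose that $k>\lambda^{(12T)^T}$ for an integer $T\ge1$ and an odd $\lambda\ge9$. Apply Lemma~\ref{lem:scale} with $J=4T$ in each of $T$ epochs, leaving $\lambda^{(12T)^{T-i}}$ survivors after epoch $i$. Each epoch costs a survivor at most $r/T$, so every total cost is at most $r\le e-r$. After $Tr$ rounds, $\lambda$ players are still live.

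For large $k$, we may take $\lambda=9$ and $T=\Omega(\log\log k/\log\log\log k)$. Bounded $k$ is covered by Theorem~\ref{thm:lb1}.
\end{proof}

Theorems~\ref{thm:lb1} and~\ref{thm:lb2} complete the proof of Theorem~\ref{thm:main}. The same arguments show what accuracy is possible under a constant fraction of corruption.

\begin{corollary}
For fixed $\beta,\gamma>0$, if $e\ge\max\{2,k^\gamma\}$, then $O(e)$ rounds produce a $k^\beta$-list. Conversely, for every $C>0$ there is $\beta>0$ such that, for all large $k$ and all $e\ge2$, no deterministic tournament with at most $Ce$ rounds always produces a $k^\beta$-list.
\end{corollary}
\begin{proof}
For the first claim, stop the tournament of Section~\ref{sec:iterate} after a constant number of improvements.

For the second, run the adversary of Theorem~\ref{thm:lb2} with $T=\lceil3C\rceil$ and the largest admissible $\lambda$, which is $k^{\Omega(1)}$ for fixed $C$. A player that is still live can have any of $\lambda$ consecutive ranks. One of these differs from its listed position by at least $(\lambda-1)/2$.
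\end{proof}

\end{document}
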